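# Concave Valuations Can Replace Submodularity: Pricing for Viral Advertising under Contagion of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser starts a viral campaign by offering users prices for sharing it, and user $i$ accepts a price $p$ with a concave probability $F_i(p)$. The known $1-1/e$ guarantee for this problem needs a submodular diffusion. It does not apply when a user must hear from two friends before adopting.

We show that concavity of the valuations can take the place of submodularity, and we determine how much is needed. We define the *order* of a monotone influence function. Order 1 is submodularity, and the rule "adopt when $r$ friends share" has order $r$. If the influence has order $r$ and every $F_i^r$ is concave, a greedy pricing strategy has ratio $1-1/e-\varepsilon$ on every network. If only accepted offers are paid and the budget holds in expectation, every concave valuation gives this ratio at order 2.

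The exponent $r$ is sharp. Suppose that all offers are charged and that all users have the curve $\min(1,p^\alpha)$. For integer $r\ge2$, it is NP-hard to beat $1-1/e$ when $\alpha r=1$, and NP-hard to obtain any constant ratio when $\alpha r>1$. With value queries, $r>1$, $\alpha r\ge1$ and a rational budget $b\le1/2$ per candidate, the optimal ratio is exactly $1-(1-b^{\alpha r})^{1/b}$. For any common concave curve and unrestricted budgets, we find the optimal value-query ratio up to a factor $e/(e-1)$.

**Keywords:** Viral advertising · Complex contagion · Influence maximization · Hardness of approximation

## 1 Introduction

Online stores often hand out vouchers to customers who share a product with their friends. A larger voucher is more likely to be taken, but the store cannot be sure that any given customer will take it. Zhang, Qian, Li and Lu [28] modeled this by a concave acceptance curve for each user, with linear and square-root curves as their first examples. They asked how a budget should be divided to maximize the spread, and gave a greedy **pricing strategy** based on the submodularity of the diffusion.

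Submodularity says that a recommendation is never made more useful by an earlier one. Many behaviors spread differently: people wait until several friends have acted. This is called *complex contagion* [5], and it is a long-standing obstacle in influence maximization. Take a single round in which a user adopts if two friends share. Choosing the best $k$ initial adopters then contains Densest $k$-Subgraph, which has no constant approximation under the Exponential Time Hypothesis [21].

It is natural to expect pricing to inherit this difficulty, but a small example suggests otherwise. A user who needs both $i$ and $j$ adopts with probability $F_i(p_i)F_j(p_j)$. For square-root curves this is $\sqrt{p_ip_j}$, which is concave. The diminishing returns of money have cancelled the increasing returns of the contagion.

In a network, many overlapping groups can convince the same user. The spread is then a polynomial of unbounded degree in the acceptance probabilities, with coefficients of both signs. In this work we show that the cancellation survives, and we locate the point at which it stops.

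### 1.1 Our Results

An influence function has *order* $r$ if the marginal influence of an adopter draws at most $r-1$ times its own value in support from the other adopters (Definition 1). Our contributions are as follows.

- **Pricing without submodularity.** If the influence has order $r$ and each $F_i^r$ is concave, the greedy strategy of [28], started from a small uniform price, has ratio $1-1/e-\varepsilon$ (Theorem 2). Neither the ratio nor the running time depends on $r$.
- **All concave valuations at order 2.** If the budget bounds the expected payment to the users who accept, concavity of $F_i^{r-1}$ suffices for $r\ge2$ (Theorem 3). At order 2 this is just the concavity assumed in [28].
- **A sharp transition.** For integer $r\ge2$, the ratio $1-1/e$ is optimal for the curve $\min(1,p^{1/r})$ unless P = NP. If $F(p)=o(p^{1/r})$ as $p\to0$, every constant ratio is NP-hard. Both statements hold on explicit networks in which all users have the same curve (Theorem 1).
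- **Optimal ratios past the transition.** Let $r>1$, and let the influence be given by value queries. For the curve $\min(1,p^\alpha)$ with $\alpha r\ge1$, we find the exact ratio at every rational budget $b\le1/2$ per candidate. When $\alpha r>1$ and the budget is unrestricted, a polynomial loss is unavoidable. For any common curve $F$, the optimal ratio over all budgets lies between $(1-1/e)/\kappa$ and $1/\kappa$, where $\kappa$ is the largest factor between $F^r$ and its concave envelope (Theorems 4 and 5).

To our knowledge, no constant-factor pricing guarantee on arbitrary networks was known even for the one-round model with threshold two.

### 1.2 Related Work

Kempe et al. [18] proved the $1-1/e$ guarantee for influence maximization and extended it to marketing strategies with diminishing returns. Mossel and Roch [22] proved submodularity for general threshold models with submodular local rules. Fractional incentives were studied further in [7,8,27,28], and posted prices under a budget in [2]. The constant-factor guarantees in these works use submodularity. Without it, seed selection is hard to approximate within $n^{1-\varepsilon}$ [18], and strong hardness persists for nearly submodular local rules [20,24].

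A second line of work measures how far a function is from submodular. With supermodular degree [11,12] or supermodular width [6] equal to $d$, one can select seeds with ratio $1-e^{-1/(d+1)}$. For $\binom{|S|}{2}$ both parameters equal $n-1$ [6], while the order is 2. One-sided smoothness [15] and weak up-concavity [23] give continuous guarantees that deteriorate with their parameters. We borrow from [15] the idea of starting a greedy process away from zero.

The closest precedent for our positive result concerns polynomials with *nonnegative* coefficients. Those of degree at most $r$ become concave under the substitution $q_i=x_i^r$ [3]. Similarly, $q\to p$ norms of nonnegative matrices are computable when $p\le q$ [4]. We use the same substitution, but these results do not apply to influence that saturates.

On the negative side, Ghoshal and Lee [16] give nearly tight bounds for densest subhypergraph at constant density, assuming the Small-Set Expansion Hypothesis. Our exact ratio extends the bound $1-(1-b)^{1/b}$ of Filmus et al. [14] for submodular functions. We adapt the continuous and measured greedy processes [13,25] and Vondrák's symmetry-gap method [26].

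## 2 Preliminaries

The network has $N$ users. A set $\mathcal N$ of $n$ *candidates*, possibly all users, can receive offers. We first describe the pricing and diffusion models, and then state the problem and prove its hardness. We write $t^+=\max(t,0)$.

### 2.1 Pricing Model

Each candidate has a curve $F_i:[0,\infty)\to[0,1]$. All curves are continuous, nondecreasing and concave, with $F_i(0)=0$ and $F_i(p)>0$ for $p>0$. When offered $p_i$, candidate $i$ becomes an initial adopter with probability $F_i(p_i)$, independently of the others. The *power curve* with exponent $\alpha\in(0,1]$ is $\min(1,p^\alpha)$.

### 2.2 Information Diffusion Models

Let $\sigma(S)$ be the expected number of active users when $S\subseteq\mathcal N$ is the set of initial adopters. We assume that $\sigma$ is monotone, that $\sigma(\emptyset)=0$, and that $|S|\le\sigma(S)\le N$. For distinct $i,j\in S$, put
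$$d_i(S)=\sigma(S)-\sigma(S-i),\qquad d_{ij}(S)=d_i(S)-d_i(S-j).$$
Thus $d_{ij}(S)=d_{ji}(S)$ is the amount by which $j$ raises the marginal influence of $i$.

**Definition 1.** *Let $r\ge1$ be real. The function $\sigma$ has **order $r$** if, for all $i\in S\subseteq\mathcal N$,*
$$\sum_{j\in S-i}d_{ij}(S)^+\le(r-1)\,d_i(S).\tag{1}$$

These classes grow with $r$ and are closed under averaging. Order 1 is exactly submodularity, and every monotone function has order $n$.

The order of a diffusion can be bounded by counting how many adopters it takes to explain one activation. Let $\Gamma$ be a monotone map from sets of adopters to sets of users. We say that $\Gamma$ has *width* $r$ if every $v\in\Gamma(S)$ has a *witness* $W\subseteq S$ with $|W|\le r$ and $v\in\Gamma(W)$. The following models have width $r$.

*$r$-Coverage model.* A user is active if she is an initial adopter or follows at least $r$ of them. The case $r=1$ corresponds to the Coverage model of [28].

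*$r$-Source Cascade model.* Messages travel any distance along the live edges of an Independent Cascade model. A user is active if she is an initial adopter or is reached from at least $r$ of them.

*Threshold model.* User $v$ becomes active once $\theta_v\ge1$ of her in-neighbors are active. The graph and the thresholds may be random. We require that the product of the thresholds along every simple directed path be at most $r$. Alternatively, all thresholds are at most $\theta$ and the process runs for $t$ rounds, with $\theta^t\le r$. In both cases the bound on the width follows by induction on the activation time, by uniting the witnesses of $\theta_v$ earlier in-neighbors.

Each model may be followed by an arbitrary submodular cascade started from the active users. This is the role of $g$ in the next lemma.

**Lemma 1.** *If $\Gamma$ is a random map of width $r$ and $g$ is monotone submodular, then $\sigma(S)=\mathbb E\,g(\Gamma(S))$ has order $r$.*

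*Proof.* By averaging, we may fix $\Gamma$. Fix $i\in S$, and let $E_j=\Gamma(S)\setminus\Gamma(S-j)$ for $j\in S$. If $v\in E_j$, then $j$ belongs to every witness of $v$ in $S$. Hence each user lies in at most $r$ of the sets $E_j$.

The loss $\ell(D)=g(\Gamma(S))-g(\Gamma(S)\setminus D)$ is monotone and supermodular, and $\ell(\emptyset)=0$. Since $\Gamma(S-i-j)\subseteq\Gamma(S)\setminus(E_i\cup E_j)$,
$$d_{ij}(S)\le\ell(E_i)+\ell(E_j)-\ell(E_i\cup E_j)\le\ell(E_i\cap E_j).$$
List the elements of $E_i$. Let $w(v)\ge0$ be the increase of $\ell$ when $v$ is added to its predecessors. Then $w(E_i)=\ell(E_i)=d_i(S)$, and supermodularity gives $\ell(D)\le w(D)$ for all $D\subseteq E_i$. Therefore
$$\sum_{j\in S-i}d_{ij}(S)^+\le\sum_{j\in S-i}w(E_i\cap E_j)\le(r-1)\,d_i(S).\qquad\square$$

### 2.3 Problem and Optimization Objective

For $x\in[0,1]^n$, let $R(x)$ contain each $i$ independently with probability $x_i$, and let $G(x)=\mathbb E\,\sigma(R(x))$. The pricing problem is
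$$\max\ f(\mathbf p)=G\big(F_1(p_1),\dots,F_n(p_n)\big)\qquad\text{s.t. }\sum_ip_i\le B,\quad\mathbf p\ge0.\tag{2}$$
We denote its value by $OPT$. An algorithm has *ratio* $\rho$ if it returns feasible prices with $\mathbb Ef(\mathbf p)\ge\rho\,OPT$.

Our algorithms use value queries to $\sigma$, and simulations of the diffusion serve equally well. We count arithmetic operations and evaluations of the curves at unit cost. This includes the transformed curves in Sections 4.2 and 4.3.

**Hardness.** We first show what cannot be achieved at order $r$.

**Theorem 1.** *Fix an integer $r\ge2$ and $\varepsilon>0$. Consider deterministic two-round threshold networks of width $r$ in which every user is a candidate with the same curve $F$.*

*(a) If $F(p)=\min(1,p^{1/r})$, then ratio $1-1/e+\varepsilon$ is NP-hard.*

*(b) If $F(p)=o(p^{1/r})$ as $p\to0$, then ratio $\varepsilon$ is NP-hard.*

In both cases $F(p)\le Cp^{1/r}$ for some constant $C$ and all $p$.

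We reduce through an intermediate problem. Its input consists of $n_0$ variables, a polynomially bounded budget $B$, and monotone DNF formulas $D_1,\dots,D_J$ with rational weights $w_j\ge0$ of sum 1. Every term has $r$ distinct variables. A variable with price $p$ is true with probability $F(p)$, independently of the others. Let $\mathrm{val}$ be the maximum of $\sum_jw_j\Pr[D_j\text{ is true}]$ over prices of total at most $B$.

**Lemma 2.** *For every fixed $\eta>0$, one can construct in polynomial time a network as in Theorem 1 and a number $Z$ such that $\mathrm{val}\le OPT/Z\le\mathrm{val}+\eta$.*

*Proof.* Create one user for each variable. Let $T$ be the total number of terms, and let $Y=\lceil(n_0+T+J+1)/\eta\rceil$. A *block* contains:

- for each term, a user of threshold $r$ who follows the variables of that term;
- for each $j$, a group of $\lceil Yw_j\rceil$ users of threshold 1 who follow the terms of $D_j$ in this block.

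Let $N_0$ be the size of a block. Attach $M=\lceil B(CN_0^2)^r\rceil$ disjoint blocks to the same variable users, and put $Z=MY$. Pricing only the variable users gives $OPT\ge Z\cdot\mathrm{val}$.

Now take any feasible prices. A block that receives total price $B'$ contains an initial adopter with probability at most $N_0C(B')^{1/r}$. By concavity, such blocks contribute at most $MN_0^2C(B/M)^{1/r}\le M$ active users in expectation. Every other block has at most $T+J+Y\sum_jw_jD_j$ active users. Hence
$$OPT\le n_0+M(1+T+J)+Z\cdot\mathrm{val}\le Z(\mathrm{val}+\eta).\qquad\square$$

*Proof of Theorem 1.* By Lemma 2, it suffices to prove the corresponding gaps for $\mathrm{val}$.

**Part (a).** Feige [10] proved that, for every $\eta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover every element from those in which any $k$ sets cover at most a $1-1/e+\eta$ fraction.

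Give each set its own term of $r$ new variables. Give each element, with equal weights, the disjunction of the terms of the sets containing it. Let $B=rk$. In the first case, price 1 on the variables of a cover gives $\mathrm{val}=1$.

For any feasible prices, the terms are true independently, with probabilities $z_s$. By the AM–GM inequality, $z_s$ is at most the average price in term $s$, so $\sum_sz_s\le k$. By pipage rounding [1], some $k$ sets cover at least as much as this random family covers in expectation. In the second case, therefore, $\mathrm{val}\le1-1/e+\eta$.

**Part (b).** A *unique game* is a distribution over constraints $(v,u,\pi)$. Here $v\in V$ and $u\in U$ for disjoint sets $V,U$, and $\pi$ is a permutation of $[k]$. A labeling satisfies the constraint if $\pi$ maps the label of $v$ to the label of $u$. The 2-to-2 Games Theorem [9,19] implies the following: for every $\xi>0$ there is a $k$ for which it is NP-hard to distinguish games of value at least $1/3$ from games of value at most $\xi$.

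Split each $u$ into $\lceil|U|\Pr[u]\rceil$ copies that share its constraints equally. This preserves the value, so we may assume that $\Pr[u]\le2/|U|$ for every $u$.

The variables are the triples $(u,a,j)\in U\times[k]\times[r]$, and $B=r|U|$. To draw a formula, draw $v$ and then $r$ independent constraints $(v,u_j,\pi_j)$ at $v$. The formula is
$$\bigvee_{a\in[k]}\ \bigwedge_{j=1}^r\,(u_j,\pi_j(a),j).$$
There are polynomially many outcomes, and their probabilities are the weights.

*Completeness.* Take a labeling of value at least $1/3$. Give price 1 to $(u,a,j)$ whenever $a$ is the label of $u$. By Jensen's inequality, all $r$ constraints are satisfied with probability at least $3^{-r}$. So $\mathrm{val}\ge(F(1)/3)^r$.

*Soundness.* We separate large and small coordinates, as is usual for $\ell_p$ problems [17]. Fix $\eta>0$. Choose $\tau>0$ so that $F(p)\le\eta p^{1/r}$ for $p\le\tau$, and put $\xi=\eta^3\tau^2$.

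Given feasible prices, let $p_{u,a}=\sum_jp_{u,a,j}$ and $P_u=\sum_ap_{u,a}$. For a random constraint, $\mathbb EP_u\le2r$. Call $a$ *heavy* for $u$ if $p_{u,a}>\tau$.

Consider a term $a$ in which some $\pi_j(a)$ is not heavy for $u_j$. It is true with probability at most
$$\eta C^{r-1}\prod_jp_{u_j,\pi_j(a)}^{1/r}\le\frac{\eta C^{r-1}}r\sum_jp_{u_j,\pi_j(a)}.$$
Sum over $a$ and average over formulas. These terms contribute at most $2r\eta C^{r-1}$.

The other terms contribute at most the probability $\gamma$ that, for some $a$, the label $\pi_1(a)$ is heavy for $u_1$ and $\pi_2(a)$ is heavy for $u_2$. We bound $\gamma$ with a random labeling. Each $u$ takes a uniformly random heavy label. Each $v$ independently draws a constraint $(v,u_2,\pi_2)$ and a uniformly random heavy label $a'$ of $u_2$, and takes $\pi_2^{-1}(a')$. Choices from empty lists are arbitrary.

By Markov's inequality, $P_{u_1},P_{u_2}\le1/\eta$ except with probability $4r\eta$. In that event both lists have at most $1/(\eta\tau)$ entries. Hence $(\gamma-4r\eta)(\eta\tau)^2\le\xi$, which gives $\gamma\le(4r+1)\eta$. Altogether $\mathrm{val}\le(2rC^{r-1}+4r+1)\eta$. Since $\eta$ is arbitrary, the gap exceeds every constant. □

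## 3 A Continuous Greedy Process

The continuous greedy process [25] needs a convex feasible region and a monotone objective that is concave along nonnegative directions. Under complex contagion, $G$ lacks this concavity. We therefore use the coordinates $q_i=x_i^r$. If every $F_i^r$ is concave, the region
$$\Big\{q\ge0:\ q_i\le F_i(p_i)^r\text{ for all }i\text{, for some feasible }\mathbf p\Big\}$$
is convex. The next lemma shows that the objective has the required concavity in these coordinates. All of our algorithms rest on it.

**Lemma 3.** *Let $\sigma$ have order $r$, let $0<x_i\le y_i\le1$ for all $i$, and put $x_i(t)=((1-t)x_i^r+ty_i^r)^{1/r}$. Then $t\mapsto G(x(t))$ is concave on $[0,1]$. Consequently,*
$$G(y)-G(x)\le\sum_i\partial_iG(x)\,\frac{y_i^r-x_i^r}{r\,x_i^{r-1}}.\tag{3}$$
*Moreover, for all $y\in[0,1]^n$ and $\lambda\in[0,1]$,*
$$G(\lambda y)\ge\lambda^rG(y).\tag{4}$$

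*Proof.* Fix $t$, and let $R=R(x(t))$ and $v_i=x_i'(t)/x_i(t)\ge0$. Since $x_i(t)^r$ is affine in $t$, we have $x_i''(t)=-(r-1)v_i^2x_i(t)$.

The function $G$ is multilinear. So at $x(t)$ we have $\partial_{ii}G=0$ and, for $i\ne j$,
$$x_i(t)\,\partial_iG=\mathbb E[\mathbf 1_{i\in R}\,d_i(R)],\qquad x_i(t)x_j(t)\,\partial_{ij}G=\mathbb E[\mathbf 1_{i,j\in R}\,d_{ij}(R)].$$
The chain rule gives
$$\frac{d^2}{dt^2}G(x(t))=\mathbb E\Big[\sum_{i\in R}\sum_{j\in R-i}v_iv_j\,d_{ij}(R)-(r-1)\sum_{i\in R}v_i^2\,d_i(R)\Big].$$
Because $v\ge0$, we have $v_iv_jd_{ij}\le\frac12(v_i^2+v_j^2)d_{ij}^+$. By the symmetry of $d_{ij}$, the expression in brackets is at most
$$\sum_{i\in R}v_i^2\Big(\sum_{j\in R-i}d_{ij}(R)^+-(r-1)\,d_i(R)\Big).$$
This is nonpositive by (1), which proves concavity.

Inequality (3) is the tangent bound at $t=0$. Letting $x\to0$ shows that $t\mapsto G(t^{1/r}y)$ is concave. It vanishes at $0$, which gives (4) for positive $y$. The general case follows by continuity. □

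## 4 Pricing Strategies for Complex Contagion

We now turn Lemma 3 into a polynomial-time algorithm. We then apply the same algorithm to a second payment rule and to curves that are less concave.

### 4.1 A Discrete Greedy Strategy

As in [28], we hand out $m$ pieces one at a time. Under complex contagion, a piece may help very little until other users hold pieces too. We therefore begin by giving $L\ge1$ pieces to every candidate, where $Ln\le m$.

Let $H_i(0),H_i(1),\dots$ be a nondecreasing concave sequence in $[0,1]$ with $H_i(1)>0$. A candidate with $k_i$ pieces accepts with probability $x_i=H_i(k_i)^{1/r}$.

**Algorithm 1.** *WarmGreedy*$(H,L,m)$

```
k_i ← L for every candidate i;
repeat m − Ln times
    x_i ← H_i(k_i)^(1/r) for every i;
    Δ_i ← (H_i(k_i + 1)^(1/r) − x_i) · ∂_i G(x) for every i;
    increase k_i by 1 for an i with the largest Δ_i;
return (k_1, ..., k_n)
```

By multilinearity, $\Delta_i$ is exactly the gain from giving the next piece to $i$.

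**Lemma 4.** *Let $\sigma$ have order $r$, and let $y\in[0,1]^n$ and $\Lambda\ge1$. Suppose that there are $\lambda_i\ge0$ with $\sum_i\lambda_i\le\Lambda$ and*
$$y_i^r-H_i(k)\le\lambda_i\big(H_i(k+1)-H_i(k)\big)\quad\text{for all }i\text{ and all }k\ge L.\tag{5}$$
*Then the final acceptance probabilities $x$ of Algorithm 1 satisfy*
$$G(x)\ge\Big(1-\exp\Big(-\frac{m-Ln}{(1+1/L)\Lambda}\Big)\Big)G(y).$$
*If each derivative is known only within $\pm\zeta$, the bound decreases by at most $2m\zeta\max_iH_i(m)^{1/r}$.*

*Proof.* Consider one step, and let $\bar x_i=H_i(k_i+1)^{1/r}$. Concavity and $H_i(0)\ge0$ give $H_i(k_i+1)\le(1+1/L)H_i(k_i)$. Hence
$$H_i(k_i+1)-H_i(k_i)\le r\bar x_i^{r-1}(\bar x_i-x_i)\le(1+1/L)\,r\,x_i^{r-1}(\bar x_i-x_i).$$
Apply (3) to $x$ and the coordinatewise maximum $x\vee y$. With monotonicity and (5), this gives
$$G(y)-G(x)\le\sum_i\partial_iG(x)\frac{(y_i^r-x_i^r)^+}{r\,x_i^{r-1}}\le(1+1/L)\sum_i\lambda_i\Delta_i\le(1+1/L)\Lambda\max_i\Delta_i.$$
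So after the step, the deficit $G(y)-G(x)$ is at most $1-\frac1{(1+1/L)\Lambda}$ times its previous value. The initial deficit is at most $G(y)$, and the first claim follows.

With inexact derivatives, the chosen gain is within $2\zeta\max_iH_i(m)^{1/r}$ of the largest gain. There are at most $m$ steps. □

The derivative $\partial_iG(x)$ is the mean of $\sigma(R(x)+i)-\sigma(R(x)-i)$, which is bounded by $N$. By Hoeffding's inequality, $O(N^2\zeta^{-2}\log(nm/\varepsilon))$ samples per derivative make all estimates accurate with probability $1-\varepsilon/4$. We can now prove our main theorem.

**Theorem 2.** *Let $\sigma$ have order $r$, and let every $F_i^r$ be concave. For $\varepsilon\in(0,1)$, Algorithm 1 with $O(n/\varepsilon^2)$ equal pieces of the budget has ratio $1-1/e-\varepsilon$. It runs in time polynomial in $N$ and $1/\varepsilon$, and it does not need to know $r$.*

*Proof.* Take $L=\lceil4/\varepsilon\rceil$, $m=nL^2$ and $H_i(k)=F_i(kB/m)^r$, and offer the prices $k_iB/m$. The algorithm uses only the values $H_i(k)^{1/r}=F_i(kB/m)$, so it does not need $r$.

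Let $\mathbf p^*$ be optimal, and put $y_i=F_i(p_i^*)$ and $\lambda_i=\lfloor mp_i^*/B\rfloor$. For $k\ge1$,
$$y_i^r\le H_i(k+\lambda_i)\le H_i(k)+\lambda_i\big(H_i(k+1)-H_i(k)\big).$$
So Lemma 4 applies with $\Lambda=m$. Its exponent is $\frac{1-1/L}{1+1/L}\ge1-\varepsilon/2$, which gives ratio at least $1-1/e-\varepsilon/2$ with exact derivatives.

Offering the whole budget to $i$ shows that $H_i(m)^{1/r}=F_i(B)\le OPT$. With $\zeta=\varepsilon/(8m)$, the estimation errors and the failure event each cost at most $\varepsilon\,OPT/4$. □

For example, the curves $\min(1,\sqrt{p/\tau_i})$ of [28], with arbitrary $\tau_i>0$, give ratio $1-1/e-\varepsilon$ in every model of width 2. By Theorem 1(a), the constant cannot be improved unless P = NP.

### 4.2 What If Only Accepted Offers Are Paid?

Problem (2) charges the advertiser for every offer. In a voucher program, an ignored offer costs nothing. The corresponding constraint bounds the expected payment, as in the ex ante pricing of [2]:
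$$\sum_ip_iF_i(p_i)\le B.\tag{6}$$
This raises the order that can be handled by one.

**Theorem 3.** *Let $\sigma$ have order $r\ge2$, and let every $F_i^{r-1}$ be concave. Under constraint (6), ratio $1-1/e-\varepsilon$ can be achieved in polynomial time. In particular, this holds at order 2 for all concave curves.*

*Proof.* Drop the index $i$. The map $p\mapsto pF(p)$ is an increasing bijection of $[0,\infty)$. Define $\Phi$ by $\Phi(pF(p))=F(p)$. In terms of the expected payments, the problem is (2) with the curves $\Phi_i$. By Theorem 2, it suffices to show that $\Phi^r$ is concave.

Write $t=pF(p)$ and $q=F(p)^r=\Phi(t)^r$. Fix $p_0>0$, with corresponding values $t_0$ and $q_0$. Concavity gives a line $F(p)^{r-1}\le c_0+c_1p$ with $c_0,c_1\ge0$ and equality at $p_0$. Multiplying by $F(p)$ gives
$$q\le c_0q^{1/r}+c_1t,$$
again with equality at $p_0$. Now bound $q^{1/r}$ by its tangent at $q_0$. This yields
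$$q-q_0\le\theta(q-q_0)+c_1(t-t_0),\qquad\theta=\frac{c_0}{rF(p_0)^{r-1}}\le\frac1r.$$
Hence $q\le q_0+\frac{c_1}{1-\theta}(t-t_0)$. The continuous function $\Phi^r$ has a supporting line from above at every $t_0>0$, so it is concave. □

For uniform valuations, $F(p)=\min(1,p)$, we get $\Phi(t)=\min(1,\sqrt t)$. Theorem 1 then shows that Theorem 3 is sharp in both respects. Unless P = NP, the ratio $1-1/e$ is optimal at order 2, and no constant ratio is possible at order 3.

**A hard budget.** When prices are small compared with $B$, the payment can be kept below $B$ with certainty. Suppose that $\mathbf p$ satisfies (6) and that all $p_i\le\bar p$. Lower the prices until $x_i=(1-\varepsilon)F_i(p_i)$. Make the offers in any order, skipping those that the remaining budget cannot cover. The expected spread is then at least
$$(1-\varepsilon)^r\big(1-e^{\varepsilon r-\varepsilon^2B/(2\bar p)}\big)f(\mathbf p).$$

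To prove this, let $X$ be the total price of $R=R(x)$, so that $\mathbb EX\le(1-\varepsilon)B$. If $X\le B$, no member of $R$ is skipped. Reweighting the law of $R$ by $e^{\varepsilon X/\bar p}$ gives a product law with probabilities $\tilde x\le e^\varepsilon x$. By (4), $G(\tilde x)\le e^{\varepsilon r}G(x)$. The usual Chernoff estimate now gives
$$\mathbb E[\sigma(R)\mathbf 1_{X>B}]\le\mathbb E\big[e^{\varepsilon(X-B)/\bar p}\big]\,G(\tilde x)\le e^{-\varepsilon^2B/(2\bar p)}\,e^{\varepsilon r}\,G(x).$$
Finally, $G(x)\ge(1-\varepsilon)^rf(\mathbf p)$ by (4).

### 4.3 What If the Curves Are Not Concave Enough?

We return to problem (2). For a curve $F$, let $\widehat H$ be the least concave majorant of $F^r$, and define
$$\kappa_r(F)=\sup_{p>0}\frac{\widehat H(p)}{F(p)^r}\in[1,\infty].$$

**Theorem 4.** *Let $\sigma$ have a known order $r$, and fix $\varepsilon>0$. The following ratios can be achieved in polynomial time.*

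*(a) Ratio $(1-1/e-\varepsilon)/\kappa$, given a finite $\kappa$ with $\kappa_r(F_i)\le\kappa$ for all $i$.*

*(b) Ratio $1-(1-b^{\alpha r})^{1/b}-\varepsilon$, if all candidates have the power curve with exponent $\alpha\ge1/r$ and $B=bn$ for a fixed $b\in(0,1)$.*

*Proof.* **Part (a).** Apply Theorem 2 to the curves $\tilde F_i=(\widehat H_i/\kappa)^{1/r}$. They satisfy $\kappa^{-1/r}F_i\le\tilde F_i\le F_i$. By the first inequality and (4), their optimum is at least $OPT/\kappa$. By the second, the prices found do at least as well under the true curves.

**Part (b).** Here the pieces imitate the measured greedy process [13,14] and no longer stand for equal sums of money. For a small $h\in(0,b)$, give every candidate the sequence $H(k)=1-(1-h)^k$. Let $k_0$ be the largest integer with $H(k_0)\le b^{\alpha r}$, and let $m=nk_0$.

Offer $p_i=H(k_i)^{1/(\alpha r)}$, which is accepted with probability $H(k_i)^{1/r}$. Since $\alpha r\ge1$, this price is concave in $k_i$. Hence $\sum_ip_i\le nH(k_0)^{1/(\alpha r)}\le bn$, and the prices are feasible.

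We may assume that $p_i^*\le1$. With $y_i=(p_i^*)^\alpha$, we have $\sum_iy_i^r\le\sum_ip_i^*\le bn$. Also
$$y_i^r-H(k)\le y_i^r(1-H(k))=\frac{y_i^r}h\big(H(k+1)-H(k)\big).$$
So Lemma 4 applies with $\Lambda=bn/h$. Its exponent is $\frac{(k_0-L)h}{(1+1/L)b}$. Letting $h\to0$ and then $L\to\infty$, this tends to $-\ln(1-b^{\alpha r})/b$. Thus constants $h$ and $L$ independent of $n$ suffice. Since $OPT\ge b$, accuracy $\zeta=\varepsilon b/(8m)$ suffices for the derivatives. □

## 5 Optimality of the Guarantees

We now show that Theorem 4(a) is optimal up to the factor $1-1/e$, and that Theorem 4(b) is exactly optimal for rational $b\le1/2$. These bounds concern algorithms that access an arbitrary order-$r$ function by value queries. They need no complexity assumption.

**Theorem 5.** *Fix a real $r>1$ and $\varepsilon>0$, and let all candidates have the same curve $F$. The following statements hold for randomized algorithms, for infinitely many $n$, on instances of order $r$ with $N$ polynomial in $n$.*

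*(a) For a suitable budget, ratio $1/\kappa_r(F)+\varepsilon$ requires $e^{\Omega(n)}$ queries. Here $1/\infty=0$.*

*(b) Let $F$ be the power curve with exponent $\alpha\ge1/r$, and let $B=bn$ for a fixed rational $b\in(0,1/2]$. Then ratio $1-(1-b^{\alpha r})^{1/b}+\varepsilon$ requires $e^{\Omega(n)}$ queries.*

*(c) Let $F$ be the power curve with exponent $\alpha>1/r$. For a suitable budget, an algorithm with at most $e^{\sqrt n/4}$ queries has ratio $O\big(n^{-(\alpha r-1)/(\lceil r\rceil+5)}\big)$.*

Following [26], we hide a valuable set of candidates. The additional task is to do so without increasing the order.

### 5.1 Hiding a Set of Candidates

Fix $\beta\in(0,1)$, and write $\beta_1=\beta$, $\beta_2=1-\beta$ and $s=\beta_1a+\beta_2z$. Let $\Psi(a,z)$ be smooth on $[0,1]^2$ with $\Psi(0,0)=0$. Subscripts on functions denote partial derivatives.

We say that $\Psi$ has *slack* $\gamma>0$ if, everywhere and for $k=1,2$,
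$$(r-1)\Psi_k-a\,\Psi_{k1}^+-z\,\Psi_{k2}^+\ge\gamma.\tag{7}$$
We say that $\Psi$ is *$\delta$-flat* if $\Psi(a,z)=\Psi(s,s)$ whenever $|a-z|\le\delta$.

For $A\subseteq\mathcal N$ of size $\beta n$, define
$$\sigma_A(S)=Z\,\Psi\Big(\frac{|S\cap A|}{\beta_1n},\frac{|S\setminus A|}{\beta_2n}\Big),\qquad Z=\frac{(r-1)n}\gamma.$$
By (7), $\Psi_k\ge\gamma/(r-1)$, so every marginal value of $\sigma_A$ is at least 1. Thus $\sigma_A$ meets the assumptions of Section 2.2 with $N=\lceil Z\Psi(1,1)\rceil$.

**Lemma 5.** *Let $\Psi$ have slack $\gamma$ and be $\delta$-flat. Let its second and third partial derivatives be at most $M$ in absolute value, and suppose that $n\min(\beta_1,\beta_2)\ge(r+3)M/\gamma$. Then $\sigma_A$ has order $r$.*

*Moreover, let $A$ be uniformly random, let $B=bn$, and put $\bar s=\min(1,F(b)+\delta)$. The prices returned by an algorithm with $Q$ queries satisfy*
$$\mathbb Ef(\mathbf p)/Z\le\Psi(\bar s,\bar s)+(2Q+3)\,\Psi(1,1)\,e^{-2\beta(1-\beta)^2\delta^2n}.$$

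*Proof.* **Order.** Call $A$ class 1 and its complement class 2. Let $h_k=1/(\beta_kn)$ and $h=\max(h_1,h_2)$. Let $(a,z)$ be the two densities of a set $S$. For distinct $i,j\in S$ in classes $k$ and $l$, writing differences as integrals of derivatives gives
$$d_i(S)\ge Zh_k\big(\Psi_k(a,z)-Mh\big),\qquad d_{ij}(S)\le Zh_kh_l\big(\Psi_{kl}(a,z)+2Mh\big).$$
The set $S$ has $a/h_1$ members in class 1 and $z/h_2$ members in class 2. So (1) follows from (7) whenever $(r+3)Mh\le\gamma$, which is our assumption.

**Queries.** Call $S$ *balanced* if $|a-z|\le\delta$. For a fixed $S$, the density $a$ is the mean of $\beta n$ samples without replacement. Its expectation is $s=|S|/n$, and $a-s=(1-\beta)(a-z)$. By Hoeffding's inequality, $S$ is unbalanced with probability at most $2e^{-2\beta(1-\beta)^2\delta^2n}$.

Run the algorithm on the function $Z\Psi(|S|/n,|S|/n)$, and draw the adopters $R$ from its prices. The queries and $R$ are independent of $A$. If they are all balanced, the run on $\sigma_A$ is identical, and $\sigma_A(R)=Z\Psi(|R|/n,|R|/n)$.

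For any feasible prices, concavity of $F$ gives $\mathbb E|R|\le nF(b)$. Hence $|R|/n\le\bar s$ except with probability $e^{-2\delta^2n}$. A union bound finishes the proof. □

The next lemma supplies suitable functions $\Psi$.

**Lemma 6.** *Let $K$ be continuous on $[0,1]^2$ with $K(0,0)=0$. Suppose that, in the open square, $K$ is smooth, its first partial derivatives are nonnegative, its second partial derivatives are nonpositive, and $\beta_2K_1=\beta_1K_2$ on the diagonal. Then $K(a^r,z^r)$ is a uniform limit of functions $\Psi$, each of which has positive slack and is $\delta$-flat for some $\delta>0$.*

*Proof.* For small $\eta>0$, let $\tau(a)=\big(\frac{a+\eta}{1+2\eta}\big)^r$ and
$$P(a,z)=K(\tau(a),\tau(z))-K(\tau(0),\tau(0))+\eta s.$$
This function is smooth on the closed square, and it tends uniformly to $K(a^r,z^r)$ as $\eta\to0$.

We have $P_{12}\le0$, $P_{11}\le K_1\tau''(a)$ and $0\le a\tau''(a)\le(r-1)\tau'(a)$, and likewise in the second variable. Hence $P$ has slack $2\gamma$, where $2\gamma=(r-1)\eta\min(\beta_1,\beta_2)$.

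Let $\phi(s)=P(s,s)$ and $\bar P(a,z)=\phi(s)$. The condition on the diagonal gives $P_k(s,s)=\beta_k\phi'(s)$. Differentiating, $P_{k1}+P_{k2}=\beta_k\phi''$ on the diagonal. For $\bar P$, the left side of (7) equals
$$(r-1)\beta_k\phi'(s)-s\,\beta_k\phi''(s)^+.$$
This is at least the left side of (7) for $P$ at $(s,s)$. So $\bar P$ also has slack $2\gamma$.

The difference $D=P-\bar P$ and its gradient vanish on the diagonal. With $t=a-z$, we therefore have $D=O(t^2)$ and $\nabla D=O(|t|)$.

For small $\xi>0$, choose a smooth $\chi(t)\in[0,1]$ that vanishes near $0$, equals 1 for $|t|\ge\xi$, and satisfies $|t\chi'|,|t^2\chi''|\le\xi$. One can take $\chi(t)=\chi_0\big(1+T^{-1}\ln(|t|/\xi)\big)$, where $\chi_0$ is a smooth step from 0 to 1 on $[0,1]$ and $T$ is large.

Set $\Psi=\bar P+\chi D$. This function is $\delta$-flat for some $\delta>0$, and $|\Psi-P|=O(\xi^2)$. At each point, its first and second derivatives are within $O(\xi)$ of the average of those of $\bar P$ and $P$ with weights $1-\chi$ and $\chi$. The left side of (7) is a concave Lipschitz function of these derivatives. So $\Psi$ has slack $\gamma$ once $\xi$ is small enough. □

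### 5.2 Proof of Theorem 5

In parts (a) and (b), we take $\beta$ rational and fix a close approximation $\Psi$ from Lemma 6. We decrease $\delta$ if necessary, and then let $n$ grow with $\beta n$ integral. For a small constant $c>0$ and $Q\le e^{cn}$, the error term in Lemma 5 tends to zero. So $\mathbb Ef(\mathbf p)/Z$ exceeds $K(F(b)^r,F(b)^r)$ by an arbitrarily small amount at most.

**Part (a).** The claim is trivial if $\kappa_r(F)=1$, so take $1<\kappa'<\kappa_r(F)$. The concave majorant is the supremum of two-point averages. Hence there are prices $p_1,p_2$ and a weight $\beta\in(0,1)$ such that, with $b=\beta_1p_1+\beta_2p_2>0$,
$$\beta_1F(p_1)^r+\beta_2F(p_2)^r>\kappa'F(b)^r.$$
By continuity, $\beta$ may be taken rational.

Use $K(u,w)=\beta_1u+\beta_2w$ and $B=bn$. Offering $p_1$ to $A$ and $p_2$ to the other candidates is feasible. By the law of large numbers, $OPT/Z$ is at least the left side above, up to an arbitrarily small error. The algorithm obtains at most $F(b)^r$, up to such an error. Letting $\kappa'\to\kappa_r(F)$ proves the claim.

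**Part (b).** Use $\beta=b$ and $K(u,w)=1-(1-u)(1-w)^{1/b-1}$. The second partial derivatives are nonpositive because $1/b-1\ge1$. On the diagonal, $K_2=(1/b-1)K_1$, as Lemma 6 requires.

Offering price 1 to $A$ is feasible, and $K(1,0)=1$. The algorithm is limited to $K(b^{\alpha r},b^{\alpha r})=1-(1-b^{\alpha r})^{1/b}$.

**Part (c).** Here $\beta$ must shrink with $n$, so we give $\Psi$ explicitly. Implied constants depend only on $r$.

Fix a smooth convex function $\psi$ with $\psi=0$ on $[0,1]$ and $\psi(t)=t^r$ for $t\ge t_0$. To obtain one, start from the density $r(r-1)t^{r-2}$. Smoothly cut off an initial part whose center of mass exceeds 1, and replace that part by a smooth bump in $(1,\infty)$ with the same mass and center. Then integrate twice from 0.

Put $P(a,u)=u^r\psi(a/u)$. This function is homogeneous of degree $r$, and $P_{aa}\ge0$. Its derivatives $P_{au}$ and $P_{uu}$ vanish unless $1\le a/u\le t_0$. Both are therefore at most $Cu^{r-2}$ in absolute value, for a constant $C$.

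Let $\eta=r(r-1)/(4C)$. For $\beta\le1/2$, define
$$W(a,u)=u^r+\eta\beta P(a,u),\qquad\Psi(a,z)=W(a,s+\beta)-\beta^r.$$
If $|a-z|\le\beta$, then $a\le s+\beta$ and $P$ vanishes. So $\Psi$ is $\beta$-flat, with $\Psi(s,s)=(s+\beta)^r-\beta^r$.

At $u=s+\beta\in[\beta,2]$, we have
$$W_{aa}\ge0,\qquad W_{uu}\ge\tfrac34r(r-1)u^{r-2},\qquad|W_{au}|\le\tfrac\beta4r(r-1)u^{r-2}.$$
It follows that $\Psi_{11}=W_{aa}+2\beta W_{au}+\beta^2W_{uu}\ge0$. It also follows that $\Psi_{12}=\beta_2(W_{au}+\beta W_{uu})$ and $\Psi_{22}=\beta_2^2W_{uu}$ are both at least $\Omega(\beta u^{r-2})\ge\Omega(\beta^r)$.

Each $\Psi_k$ is homogeneous of degree $r-1$ as a function of $(a,u)$. Euler's identity gives
$$(r-1)\Psi_k-a\Psi_{k1}-z\Psi_{k2}=\frac\beta{1-\beta}\Psi_{k2}.$$
Hence $\Psi$ has slack $\gamma=\Omega(\beta^{r+1})$. Its second and third derivatives are $O(\beta^{-2})$, by homogeneity and $u\ge\beta$.

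Now take $b=\beta=1/j$ and $n=j^{\lceil r\rceil+5}$ for a large integer $j$. Lemma 5 applies, and $\beta^3n\ge\sqrt n$. With $Q\le e^{\sqrt n/4}$, it gives
$$\mathbb Ef(\mathbf p)/Z\le(\beta^\alpha+2\beta)^r+O(e^{-\sqrt n/4})=O(\beta^{\alpha r}).$$
Offering price 1 to $A$ gives $OPT/Z\ge\Psi(1,0)\ge\eta\beta$, once $1/(2\beta)\ge t_0$. The ratio is therefore $O(\beta^{\alpha r-1})$, as claimed. □

## 6 Conclusion

Whether viral advertising can be priced well depends on the diffusion and the valuations together. For a power curve with exponent $\alpha$ and a contagion of order $r$, the deciding quantity is $\alpha r$. Up to $\alpha r=1$, greedy pricing keeps the guarantee known for submodular diffusion. Beyond it, constant ratios are NP-hard for integer $r$, and polynomially many value queries lose a polynomial factor. Paying only for accepted offers lets every concave valuation handle order 2.

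Several questions remain. Cascades with many complex steps in series have large order, so a guarantee for them with power curves will need assumptions on the network. The ratio of Theorem 4(b) is optimal for value queries, but an explicit network may allow more. Finally, our results are theoretical. They suggest measuring how acceptance grows at small prices, since that growth limits the order of contagion for which good prices can be computed.
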